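# Exact Worst-Case Convergence Rates for Concurrent Updates of Routing and Flow Control Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider elastic sessions whose traffic is split at each hop, according to its destination, over prescribed loop-free next hops. Utilities and link costs are smooth, with nonzero curvature. Nair and Manjunath proved that concurrent updates of link prices and routing fractions approach the optimal set when the stepsizes are square summable and their ratio vanishes. This paper determines the rate of that algorithm, under weaker stepsize conditions. The price stepsize and the ratio of routing to price stepsize need only stay below network-dependent thresholds, and the sum $T_n$ of the first $n$ routing stepsizes must diverge. Small constant stepsizes are thus allowed. The iterates converge to a single optimal point, at a rate set by the number $\nu$ of branching node–destination pairs that are idle in some optimal flow and busy in another. If $\nu=0$, the objective gap decays exponentially in $T_n$. If $\nu\ge1$, it is $O(T_n^{-2-1/(2^\nu-1)})$. For each $\nu\geq 1$ we construct a network on which, for every such stepsize sequence, some trajectory has exactly this order.**

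***Index Terms*—Multipath routing, rate control, rate of convergence, error bounds.**

## I. Introduction

Consider a network with links $\mathcal L$ that carries a set $\mathcal S$ of elastic sessions. Session $s$ sends at rate $x_s$, and each node divides the traffic for each destination among its next hops according to routing fractions $p$. With $w_l$ the resulting load on link $l$, the network seeks to maximize

$$f(x,p)=\sum_{s\in\mathcal S}U_s(x_s)-\sum_{l\in\mathcal L}\phi_l(w_l),\tag{1}$$

where the $U_s$ are concave utilities and the $\phi_l$ are convex congestion costs. This problem is not convex in $(x,p)$.

Nair and Manjunath [1] solve it with a distributed algorithm that updates link prices, with stepsize $b[n]$, and routing fractions, with stepsize $m[n]$, in the same iteration. Their main result [1, Theorem 5] is that the iterates approach the optimal set if both stepsize sequences are square summable but not summable, and $m[n]/b[n]\to0$. It gives no rate, and it leaves open whether the routing fractions converge.

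We study the same algorithm under the same assumptions on the network, namely (A1)–(A3) of Section II. Let $T_n=m[0]+\dots+m[n-1]$. Our results are as follows.

1) It suffices that $T_n\to\infty$ and that $b[n]$ and $m[n]/b[n]$ lie below thresholds that depend on the network. The iterates then converge to a single optimal point.
2) The rate is governed by an integer $\nu$, described below. If $\nu=0$, all errors decay exponentially in $T_n$.
3) If $\nu\ge1$, put $\theta=1/(2^\nu-1)$. The objective gap is $O(T_n^{-2-\theta})$. The error in rates, loads and prices is $O(T_n^{-1-\theta/2})$. The error in the routing fractions is $O(T_n^{-\theta/2})$. These bounds hold at the current iterate, uniformly over initial points.
4) For every $\nu\ge1$, one network attains all three orders. This holds for every stepsize sequence allowed in 1), from a suitable initial point.

With small constant stepsizes, the objective gap is therefore $o(1/n^2)$ on every network satisfying (A1)–(A3), and no exponent larger than $2$ is valid for all of them.

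Section II states the problem and the algorithm, and Section III outlines the analysis. Sections IV and V treat the price and routing updates separately. Section VI proves the upper bounds (Theorem 1), and Section VII gives the matching lower bounds (Theorem 2).

### A. An Interpretation of $\nu$

The optimal link loads are unique, but their division among destinations need not be, because two destinations may exchange traffic between routes of equal price. The traffic for destination $k$ at node $i$ can then be zero in one optimal flow and positive in another. If $i$ also has at least two next hops on cheapest paths to $k$, we call the pair $(i,k)$ *intermittent*. The integer $\nu$ counts these pairs.

A poor split at such a node causes only a small load error when little traffic reaches it. The prices then react weakly, and the split is corrected slowly. This effect compounds along a chain of such nodes.

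We have $\nu=0$ if the optimal per-destination flows are unique, and in particular if all sessions share one destination. We also have $\nu=0$ if each node that can split traffic for a session destination is itself a source for that destination.

### B. Background and Relation to Previous Work

Routing by per-destination fractions goes back to Gallager [2]. Xi and Yeh [3] combine it with congestion control. Paganini and Mallada [4] prove stability of continuous-time versions, and show that oscillations can occur with dual congestion control. The algorithm of [1] joins this routing model to the dual flow control of [5], using the two-timescale method of [6]. These works establish asymptotic convergence. We know of no earlier rate for the algorithm of [1].

Geometric rates are known for algorithms that work in variables in which the problem is convex. Luo and Tseng [7] obtain one for path flows. Wang and Shroff [8] obtain one for a method of multipliers on per-destination link rates, with a multiplier for each conservation constraint. Both rely on polyhedral error bounds. Theorem 2 shows that such a rate can fail for the updates of [1].

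In reinforcement learning, the routing update of [1] is known as projected Q-ascent [9]. For fixed costs it terminates finitely [10]. For smooth concave objectives, Lu *et al.* [11] prove an $O(1/n)$ rate when every state has positive initial probability. Zhang *et al.* [12] prove a geometric rate for projected policy gradient with a strongly concave objective, assuming that the map from policies to flows has a Lipschitz inverse. In a network, such hypotheses exclude idle nodes. We make no such assumption, and our objective is not strongly concave in the per-destination flows.

We borrow several tools. Lemma 3 is the performance difference identity [13], whose differential form appears in [2]. The traffic-weighted distance of Section V is used for fixed costs in [9], and Lemma 7 adapts the idea behind finite termination in [10]. Adding a tracking error to the objective, as in Lemma 5, is a standard device for gradient descent ascent [14]. Exponents of the same form as ours, arising from repeated squaring, occur in semidefinite feasibility [15], [16]. The main new steps here are the error bound of Lemma 4 and the construction of Section VII.

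## II. Problem Formulation

The network is a digraph $\mathcal G(\mathcal N,\mathcal L)$ with link capacities $c_l>0$. Session $s$ has origin $o(s)$ and destination $d(s)$. A *pair* is $a=(i,k)$ with $i,k\in\mathcal N$ and $i\ne k$. It has a nonempty set $N(i,k)$ of next hops, and its routing fractions $p_a=(p^k_{(i,j)},\,j\in N(i,k))$ lie in a probability simplex. Let $\Omega$ be the product of these simplices. As in [1], we assume the following throughout.

(A1) For each $k$, the links $(i,j)$ with $j\in N(i,k)$ form an acyclic digraph $\mathcal G_k$.

(A2) Each $U_s$ is increasing and $C^2$ on $(0,\infty)$, with $U_s''<0$ and $U_s(0^+)=-\infty$.

(A3) Each $\phi_l$ is increasing and $C^2$ on $[-\epsilon_l,c_l)$ for some $\epsilon_l>0$, with $\phi_l''>0$ and $\phi_l(c_l^-)=\infty$.

Let $A(p)$ be the matrix whose $(l,s)$ entry is the fraction of session $s$ carried by link $l$. The loads are $w=A(p)x$. We set $f=-\infty$ if some load reaches capacity.

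Let $t_a(x,p)$ be the total traffic for $k$ at node $i$, including that generated there. The vectors $v_a=t_ap_a$ form the *flow* of $(x,p)$. By (A1), every nonnegative flow on the graphs $\mathcal G_k$ that satisfies conservation with inputs $x$ arises in this way. The attainable pairs $(x,w)$ therefore form a convex set.

For link prices $\lambda$, define $q_k^k=0$ and

$$F^k_{(i,j)}(\lambda,p)=\lambda_{(i,j)}+q_j^k(\lambda,p),\qquad q_i^k(\lambda,p)=p_a\cdot F_a(\lambda,p).\tag{2}$$

We also write $q_a$ for $q_i^k$. These functions are linear in $\lambda$ and polynomial in $p$, and $(A(p)^T\lambda)_s=q_{o(s)}^{d(s)}$. Let $M_s$ be the total capacity of the links on which $o(s)$ may send session $s$, and put

$$X_s(q)=\arg\max_{0<x\le M_s}\{U_s(x)-qx\},\qquad Y_l(\lambda_l)=\arg\max_{-\epsilon_l\le y<c_l}\{\lambda_ly-\phi_l(y)\}.$$

The slack variable of [1] is $z_l=c_l-Y_l$. With $\mathcal P$ denoting Euclidean projection, the algorithm [1, Eq. (21)] is

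$$\begin{aligned}
x[n]&=X(A(p[n])^T\lambda[n]),\qquad w[n]=A(p[n])x[n],\\
\lambda[n+1]&=\mathcal P_\Lambda\big(\lambda[n]-b[n]\,(Y(\lambda[n])-w[n])\big),\\
p[n+1]&=\mathcal P_\Omega\big(p[n]-m[n]\,F(\lambda[n],p[n])\big).
\end{aligned}\tag{3}$$

Here $\Lambda=\prod_l[0,\varsigma_l]$ is a box large enough to contain, in its interior, the equilibrium prices $\hat\lambda(p)$ of Section IV for all $p$.

We call the stepsizes *admissible* if

$$0<b[n]\le b_0,\qquad 0<m[n]\le\kappa\,b[n],\qquad T_n\to\infty.\tag{4}$$

The thresholds $b_0,\kappa\in(0,1]$ depend only on the network and are fixed in Section VI. No monotonicity is required.

The letter $C$ denotes a positive constant that may change from line to line. It depends on the network data, including $\Lambda$, but not on $n$, the initial point or the stepsizes. When analyzing one step of (3), we omit $[n]$ and mark values at $n+1$ with a superscript $+$.

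## III. Solution Approach

Let $H$ be the optimality gap of the current routing plus the squared distance of the prices from their equilibrium for that routing. We first show that $H$ never increases. We then add to $H$ a traffic-weighted distance to the optimal routings, and a penalty for using links off the cheapest paths. The resulting function $\Psi$ falls by at least $mH/4$ in each step.

The penalty vanishes after a bounded time. From then on, an error bound gives $\Psi^{2-2^{-\nu}}\le CH$. This yields a rate for $\Psi$, and the monotonicity of $H$ gains one further power of $T_n$.

For the lower bound, we build a network in which $\nu$ quantities are almost conserved by (3). For suitable initial values, they force each routing fraction along a chain to stay comparable to the square of the next.

## IV. Transport Layer Estimates

For fixed $p$, the function $f(\cdot,p)$ has a unique maximizer $\hat x(p)$. Put $\hat w(p)=A(p)\hat x(p)$ and $\hat\lambda_l(p)=\phi_l'(\hat w_l(p))$.

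Small equal rates give a lower bound on $f(\hat x(p),p)$ that is uniform in $p$. By (A2) and (A3), $\hat x_s(p)$ is therefore bounded away from $0$, and $\hat w_l(p)$ from $c_l$, uniformly in $p$. In particular $\hat\lambda$ is bounded. Stationarity gives $U_s'(\hat x_s)=(A(p)^T\hat\lambda)_s$, and $\hat x_s<M_s$. Hence $\hat x=X(A(p)^T\hat\lambda)$, and $\hat\lambda(p)$ is a zero of

$$G(\lambda,p):=Y(\lambda)-A(p)X(A(p)^T\lambda).$$

By the same compactness, $f$ attains its maximum $f^*$. Strict concavity in $(x,w)$ makes the optimal rates $x^*$ and loads $w^*$ unique. Put $\lambda_l^*=\phi_l'(w_l^*)$ and $g(p)=f^*-f(\hat x(p),p)$.

*Lemma 1:* There are $\mu,L>0$ such that, for all $\lambda\in\Lambda$ and $p,p'\in\Omega$, with hats referring to $p$:

(i) $\|G(\lambda,p)\|\le L\|\lambda-\hat\lambda\|$ and $G(\lambda,p)\cdot(\lambda-\hat\lambda)\ge\mu\|\lambda-\hat\lambda\|^2$;

(ii) $\|\hat\lambda(p')-\hat\lambda(p)\|\le C\|A(p')-A(p)\|$;

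(iii) $\|\hat x-x^*\|^2+\|\hat w-w^*\|^2+\|\hat\lambda-\lambda^*\|^2+\|A(p)x^*-w^*\|^2\le Cg(p)$;

(iv) $g(p)\le\hat\lambda\cdot(A(p)x^*-w^*)$.

*Proof:* The maps $X_s$ and $Y_l$ are truncated inverses of $U_s'$ and $\phi_l'$. For bounded prices they take values in compact intervals on which $|U_s''|$ and $\phi_l''$ are bounded above and away from zero. So they are Lipschitz, which gives the first part of (i).

The map $\lambda\mapsto-AX(A^T\lambda)$ is monotone. The map $Y_l$ is constant below $\phi_l'(-\epsilon_l)$, and its slope is bounded away from zero from there up to $\varsigma_l$. Since $\hat\lambda_l\ge\phi_l'(0)>\phi_l'(-\epsilon_l)$, all its chords on $[0,\varsigma_l]$ with one end at $\hat\lambda_l$ have slope at least some $\mu>0$. This completes (i).

Applying (i) at $p'$ gives

$$\mu\|\hat\lambda(p)-\hat\lambda(p')\|\le\|G(\hat\lambda(p),p')-G(\hat\lambda(p),p)\|\le C\|A(p')-A(p)\|,$$

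which is (ii).

The objective is strongly concave in $(x,w)$ on a compact box containing all $(\hat x,\hat w)$. The segment from $(x^*,w^*)$ to $(\hat x,\hat w)$ is attainable. This bounds the first two terms in (iii), and they in turn bound the other two.

Finally, concavity gives $g(p)\le\hat\lambda\cdot A(p)(x^*-\hat x)-\hat\lambda\cdot(w^*-\hat w)$, which is (iv). ■

Define

$$\zeta=\lambda-\hat\lambda(p),\qquad H=g(p)+\|\zeta\|^2.$$

The function $H$ is bounded on $\Lambda\times\Omega$. Along (3) we have $\|x-\hat x\|\le C\|\zeta\|$, so Lemma 1(iii) gives

$$\|x-x^*\|+\|w-w^*\|+\|\lambda-\lambda^*\|\le C\sqrt H.\tag{5}$$

*Lemma 2:* If $b\le\mu/L^2$, then $\|\lambda^+-\hat\lambda(p)\|^2\le(1-\mu b)\|\zeta\|^2$.

*Proof:* Projection is nonexpansive and fixes $\hat\lambda(p)$. By Lemma 1(i), the left side is at most $(1-2\mu b+L^2b^2)\|\zeta\|^2$. ■

## V. Network Layer Estimates

*Lemma 3:* Let $p,p'\in\Omega$ and $\lambda\in\mathbb R^{|\mathcal L|}$. Inject traffic at rate $\psi_a\ge0$ at each pair $a$, and let $t_a'$ be the resulting traffic under $p'$. Then

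$$\sum_a\psi_a\big(q_a(\lambda,p')-q_a(\lambda,p)\big)=\sum_at_a'\,F_a(\lambda,p)\cdot(p_a'-p_a).$$

In particular, for $x\geq0$,

$$\lambda\cdot(A(p')-A(p))x=\sum_at_a(x,p')\,F_a(\lambda,p)\cdot(p_a'-p_a).\tag{6}$$

*Proof:* Write $q=q(\lambda,p)$. By (2),

$$F_a\cdot(p_a'-p_a)=\sum_j(p')^k_{(i,j)}\big(\lambda_{(i,j)}+q_j^k-q_i^k\big).$$

Multiply by $t_a'$ and sum over $a$. The price terms add up to $\sum_a\psi_aq_a(\lambda,p')$. By flow conservation, the remaining terms add up to $-\sum_a\psi_aq_a$. ■

Put $r_a=-F_a(\lambda,p)\cdot(p_a^+-p_a)$. For every $p'\in\Omega$, the projection in (3) satisfies $(p_a-mF_a-p_a^+)\cdot(p_a'-p_a^+)\le0$. Taking $p'=p$ gives the first inequality below, and expanding the square gives the second:

$$\|p_a^+-p_a\|^2\le m\,r_a,\tag{7}$$

$$\tfrac12\|p_a^+-p_a'\|^2\le\tfrac12\|p_a-p_a'\|^2-mF_a\cdot(p_a-p_a')+m\,r_a.\tag{8}$$

We now describe the optimal set. Let $q_i^{k*}$, or $q_a^*$, be the least $\lambda^*$-length of a path from $i$ to $k$ in $\mathcal G_k$. Call $j\in N(i,k)$ *tight* if $\lambda^*_{(i,j)}+q_j^{k*}=q_i^{k*}$. Let $\Omega_0$ be the set of routings that use only tight next hops. On $\Omega_0$ we have $q_a(\lambda^*,p)=q_a^*$.

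By first-order optimality, an optimal flow minimizes $\lambda^*\cdot w$ among flows with inputs $x^*$. It therefore uses only tight next hops. Thus the optimal flows form a polytope $\mathcal V^*$, consisting of the nonnegative flows on tight next hops with inputs $x^*$ and loads $w^*$. Each is the flow of $(x^*,p^*)$ for some $p^*$ in the compact set

$$P^*=\{p\in\Omega_0:A(p)x^*=w^*\}.$$

*Definition:* A pair is *intermittent* if it has at least two tight next hops, and its traffic is zero for some flow in $\mathcal V^*$ and positive for another. The number of intermittent pairs is $\nu$.

For $p^*\in P^*$, define

$$W(p,p^*)=\tfrac12\sum_at_a(x^*,p^*)\,\|p_a-p_a^*\|^2,\qquad\omega(p)=\min_{p^*\in P^*}W(p,p^*).$$

*Lemma 4:* For all $p\in\Omega_0$,

$$\omega(p)^{\,2-2^{-\nu}}\le C\,\|A(p)x^*-w^*\|^2.$$

The proof is in Appendix A.

## VI. Rate of Convergence of the Concurrent Updates

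We fix $b_0$ and $\kappa$ small enough for the next two lemmas to hold.

*Lemma 5:* If $b_0$ and $\kappa$ are small enough, then $H^+\le H-\frac{\mu b}{4}\|\zeta\|^2$.

*Proof:* Let hats refer to $p$, and put

$$t_a^+=t_a(\hat x,p^+),\qquad\Delta=\sum_at_a^+\|p_a^+-p_a\|,\qquad w'=A(p^+)\hat x.$$

Apply (6) with $p'=p^+$, a unit price on one link and a unit rate for one session. As $\hat x$ is bounded away from zero, the traffic of that session at $a$ is at most $Ct_a^+$. Hence

$$\|A(p^+)-A(p)\|\le C\Delta.\tag{9}$$

Next, (6), (7) and the Cauchy–Schwarz inequality give

$$\lambda\cdot(w'-\hat w)=-\sum_at_a^+r_a\le-\frac{\Delta^2}{Cm}.$$

Since $\|p^+-p\|\le Cm$, the loads $w'$ stay uniformly below capacity when $\kappa b_0$ is small. We have $g(p^+)\le f^*-f(\hat x,p^+)$. Expanding the link costs about $\hat w$ and using (9), we obtain

$$\begin{aligned}g(p^+)&\le g(p)+\hat\lambda\cdot(w'-\hat w)+C\Delta^2\\&\le g(p)-\frac{\Delta^2}{Cm}+C\|\zeta\|\Delta+C\Delta^2.\end{aligned}$$

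By Lemma 2, Lemma 1(ii) and (9),

$$\begin{aligned}\|\zeta^+\|^2&\le\Big(1+\frac{\mu b}2\Big)\|\lambda^+-\hat\lambda\|^2+\Big(1+\frac2{\mu b}\Big)\|\hat\lambda(p^+)-\hat\lambda\|^2\\&\le\Big(1-\frac{\mu b}2\Big)\|\zeta\|^2+\frac{C\Delta^2}b.\end{aligned}$$

Add these bounds and apply Young's inequality to $C\|\zeta\|\Delta$. For constants $C_1,C_2$,

$$H^+\le H-\frac{\mu b}4\|\zeta\|^2-\Big(\frac1{C_1m}-\frac{C_2}b\Big)\Delta^2.$$

The last bracket is nonnegative if $\kappa\le1/(C_1C_2)$. ■

Put $\Gamma(p)=\sum_a(q_a(\lambda^*,p)-q_a^*)$. This function is nonnegative and vanishes on $\Omega_0$.

*Lemma 6:* There is a constant $\gamma>0$ such that, if $b_0$ and $\kappa$ are small enough, then for every $p^*\in P^*$ the function $\Phi=H+W(p,p^*)+\gamma\Gamma(p)$ satisfies

$$\Phi^+\le\Phi-mH/4.$$

*Proof:* Let $r=\sum_ar_a$. Apply Lemma 3 with all $\psi_a=1$. Then $t_a'\ge1$, so

$$\sum_a\big(q_a(\lambda,p^+)-q_a(\lambda,p)\big)\le-r.$$

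Replacing $\lambda$ by $\lambda^*$ changes the left side by at most $C\|\lambda-\lambda^*\|\,\|p^+-p\|$. By (5) and (7), this is at most $C\sqrt{Hmr}$. Therefore

$$\Gamma^+\le\Gamma-r/2+CmH.$$

Now multiply (8), with $p'=p^*$, by $t_a(x^*,p^*)$ and sum over $a$. Using (6), we get

$$W^+\le W-m\,\lambda\cdot(A(p)x^*-w^*)+Cmr.$$

By Lemma 1(iii) and (iv),

$$\lambda\cdot(A(p)x^*-w^*)\ge g-C\|\zeta\|\sqrt g\ge H/2-C\|\zeta\|^2.$$

Together with Lemma 5, these bounds give

$$\Phi^+-\Phi\le-\Big(\frac{\mu b}4-Cm\Big)\|\zeta\|^2-\Big(\frac\gamma2-Cm\Big)r-\Big(\frac12-C\gamma\Big)mH.$$

Take $\gamma=1/(4C)$. Then take $\kappa$ small enough that the first two brackets are nonnegative. ■

Let $\Psi=H+\omega+\gamma\Gamma$, the minimum of $\Phi$ over $P^*$. Applying Lemma 6 to a minimizer gives

$$\Psi^+\le\Psi-mH/4.\tag{10}$$

Put $E[n]=\sum_{n'\ge n}m[n']H[n']$. Since $H$ is nonincreasing, for $n'\le n$ we have

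$$(T_n-T_{n'})\,H[n]\le E[n']\le4\Psi[n'].\tag{11}$$

In particular, $H[n]\le C/T_n$.

*Lemma 7:* There is a constant $\bar T$, depending only on the network, such that $T_n\ge\bar T$ implies

$$p[n]\in\Omega_0,\qquad\|p[n+1]-p[n]\|\le Cm[n]\sqrt{H[n]}.$$

*Proof:* Let $\delta_0>0$ be the least value of $\lambda^*_{(i,j)}+q_j^{k*}-q_i^{k*}$ over non-tight next hops. If there are none, then $\Omega_0=\Omega$ and the first claim is trivial. By (5) and (11), once $T_n$ exceeds a constant, each component of $F(\lambda,p)$ is within $\delta_0/4$ of the same component of $F(\lambda^*,p)$.

Fix $a=(i,k)$, and suppose that from some later step on, all nodes downstream of $i$ in $\mathcal G_k$ use only tight next hops. From that step on, $F^k_{(i,j)}\le q_a^*+\delta_0/4$ for tight $j$, and $F^k_{(i,j)}\ge q_a^*+3\delta_0/4$ for the others.

The projection replaces each fraction by $\max\{0,\,p^k_{(i,j)}-m(F^k_{(i,j)}-\bar F)\}$, for a scalar $\bar F$ common to all $j$. If $\bar F\ge q_a^*+\delta_0/2$, every tight fraction grows by at least $m\delta_0/4$. Otherwise, every non-tight fraction falls by at least $m\delta_0/4$ or becomes zero. In both cases the total non-tight fraction $\pi$ satisfies

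$$\pi^+\le\max\{0,\pi-m\delta_0/4\}.$$

So $\pi$ is permanently zero after $T_n$ has grown by at most $4/\delta_0+1$. Induction backwards from $k$ along $\mathcal G_k$ proves the first claim.

If $p,p^+\in\Omega_0$, then $F_a(\lambda^*,p)\cdot(p_a^+-p_a)=0$, because all tight components of $F_a(\lambda^*,p)$ are equal. Hence $r_a\le C\|\lambda-\lambda^*\|\,\|p_a^+-p_a\|$. The second claim follows from (5) and (7). ■

We can now state the main result.

*Theorem 1:* Assume (A1)–(A3). There are constants $b_0,\kappa,T_*,C>0$, depending only on the network, with the following property. For all stepsizes satisfying (4) and every initial point in $\Lambda\times\Omega$, the sequence $p[n]$ generated by (3) converges to some $p^\infty\in P^*$.

If $\nu\ge1$ and $\theta=1/(2^\nu-1)$, then for $T_n\ge T_*$,

$$f^*-f(x[n],p[n])\le C\,T_n^{-2-\theta},\tag{12}$$

$$\|x[n]-x^*\|+\|w[n]-w^*\|+\|\lambda[n]-\lambda^*\|\le C\,T_n^{-1-\theta/2},\tag{13}$$

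$$\|p[n]-p^\infty\|\le C\,T_n^{-\theta/2}.\tag{14}$$

If $\nu=0$, each left side is at most $Ce^{-T_n/C}$ for $T_n\ge T_*$.

*Proof:* Let $n_0$ be the first index with $T_{n_0}\ge\bar T$, so that $T_{n_0}\le\bar T+1$. Put $\beta=1-2^{-\nu}$. For $n\ge n_0$ we have $\Psi=H+\omega$. Lemma 4, Lemma 1(iii) and the boundedness of $H$ give $\Psi^{1+\beta}\le CH$. By (10),

$$\Psi^+\le\Psi-m\,\Psi^{1+\beta}/C.$$

If $\nu=0$, then $\beta=0$, and so $H[n]\le\Psi[n]\le Ce^{-T_n/C}$.

Let $\nu\ge1$. While $\Psi^+>0$, convexity of $y\mapsto y^{-\beta}$ gives $(\Psi^+)^{-\beta}\ge\Psi^{-\beta}+\beta m/C$. Once $\Psi$ is zero, it stays zero. As $1/\beta=1+\theta$, we obtain

$$\Psi[n]\le C\,(T_n-T_{n_0})^{-1-\theta}\qquad(n>n_0).$$

Apply (11) with $n'$ the first index such that $T_{n'}\ge T_n/2$. Then $T_{n'}\le T_n/2+1$. Once $T_n$ exceeds a constant, it follows that

$$H[n]\le C\,T_n^{-2-\theta}.$$

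Now (13) follows from (5).

The point $\hat x(p)$ is stationary for $f(\cdot,p)$, and the Hessian of $f(\cdot,p)$ is uniformly bounded on a ball of fixed radius about it. Hence, when $H$ is small,

$$f^*-f(x,p)\le g(p)+C\|x-\hat x(p)\|^2\le CH.$$

This proves (12). By Lemma 7,

$$\sum_{n'\ge n}\|p[n'+1]-p[n']\|\le C\sum_{n'\ge n}m[n']\,T_{n'}^{-1-\theta/2}\le C\,T_n^{-\theta/2},$$

where we compare the sum with an integral, using $m\le1$. Thus $p[n]$ converges and (14) holds. The limit lies in $\Omega_0$, and $A(p^\infty)x^*=w^*$ by Lemma 1(iii).

For $\nu=0$, the same three deductions apply to the exponential bound on $H$. ■

Stepsizes satisfying the conditions of [1] are admissible from some index on, and Theorem 1 applies from that index. It therefore contains [1, Theorem 5].

## VII. Networks That Attain the Rates

Fix $\nu\ge1$. The network has chain nodes $0,\dots,\nu+1$, a hub $h$, and destinations $k_0,\dots,k_\nu$. Its links are

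- $(j-1,j)$ for $1\le j\le\nu+1$,
- $(j,h)$ for $0\le j\le\nu+1$,
- $(h,k_s)$ and $(k_s,0)$ for $0\le s\le\nu$.

Session $0$ runs from node $0$ to $k_0$. For $1\le s\le\nu$, session $s$ runs from node $s-1$ to $k_s$. The only pairs with a choice of next hop are given by

$$N(j,k_0)=\{j+1,h\}\quad(0\le j\le\nu),\qquad N(s-1,k_s)=\{s,h\}\quad(1\le s\le\nu).$$

For destination $k_s$, every other chain node forwards to $h$, the hub forwards to $k_s$, and the other destinations forward to node $0$. Traffic for any remaining node is routed on a spanning tree directed towards it. Then (A1) holds.

A routing is described by the coordinates

$$u_j=p^{k_0}_{(j,j+1)}\quad(0\le j\le\nu),\qquad y_s=p^{k_s}_{(s-1,s)}-\tfrac12\quad(1\le s\le\nu).$$

Let $p^\circ$ be the routing with $u=0$ and $y=0$, and let $w^\circ=A(p^\circ)\mathbf 1$. Put $\lambda^\circ_{(j,h)}=\nu+2-j$, and $\lambda_l^\circ=1$ on all other links. All paths of session $s$ then have the same $\lambda^\circ$-length, say $q_s^\circ$. Take

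$$c_l=\nu+2,\qquad U_s(x)=q_s^\circ\log x,\qquad\phi_l(w)=\alpha_l\frac{w}{c_l-w},$$

with $\alpha_l>0$ chosen so that $\phi_l'(w_l^\circ)=\lambda_l^\circ$. Assumptions (A2) and (A3) hold.

Every attainable $(x,w)$ satisfies $\lambda^\circ\cdot w=\sum_sq_s^\circ x_s$. By concavity, $(\mathbf 1,p^\circ)$ is optimal. So $x^*=\mathbf 1$, $w^*=w^\circ$ and $\lambda^*=\lambda^\circ$. All next hops are tight.

For $1\le j\le\nu+1$, let $B_j\in\mathbb R^{|\mathcal L|}$ equal $1$ on the links $(j-1,j)$ and $(j,h)$, $-1$ on $(j-1,h)$, and $0$ elsewhere. These vectors are linearly independent, and $B_j\cdot\lambda^*=0$. The fraction of session $0$ that reaches node $j$ is $t_j=u_0\cdots u_{j-1}$. Adding the loads of the sessions gives

$$A(p)\mathbf 1-w^*=\sum_{j=1}^{\nu+1}\sigma_jB_j,\qquad\sigma_j=t_j+y_j\ \ (j\le\nu),\qquad\sigma_{\nu+1}=t_{\nu+1}.\tag{15}$$

Hence $P^*=\{p:\sigma=0\}$.

The pairs $(j,k_0)$ with $1\le j\le\nu$ are idle at $p^\circ$. They are busy at the optimal routing with $u_0=\dots=u_{\nu-1}=\frac12$, $u_\nu=0$ and $y_j=-t_j$. Every other pair with a choice is a source. So exactly $\nu$ pairs are intermittent.

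*Theorem 2:* Let $\nu\ge1$ and $\theta=1/(2^\nu-1)$. On this network, for every admissible stepsize sequence, there is an initial point from which $p[n]\to p^\circ$ and, for all $n$,

$$\begin{aligned}f^*-f(x[n],p[n])&\ge C^{-1}(1+T_n)^{-2-\theta},\\ \|w[n]-w^*\|&\ge C^{-1}(1+T_n)^{-1-\theta/2},\\ \|p[n]-p^\circ\|&\ge C^{-1}(1+T_n)^{-\theta/2}.\end{aligned}$$

The proof is in Appendix B.

Thus none of the exponents in (12)–(14) can be increased, even if $C$ may depend on the initial point. Since $T_n\le\kappa b_0n$, constant stepsizes give the best worst-case order among admissible schedules. By contrast, the schedule $m[n]=10/n$, $b[n]=10/n^{2/3}$ simulated in [1] has $T_n$ of order $\log n$. Started at an index from which it is admissible, its worst-case gap on this network has order $(\log n)^{-2-\theta}$.

## VIII. Conclusion

Under (A1)–(A3) and the stepsize conditions (4), the concurrent updates of [1] converge to a single optimal point. Convergence is exponential in $T_n$ when no pair is intermittent. Otherwise, the worst-case order of the objective gap, over networks with $\nu$ intermittent pairs, is exactly $T_n^{-2-1/(2^\nu-1)}$.

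As in [1], the updates are synchronous and exact, and the loop-free next hops are fixed in advance. We have not estimated how the constants grow with the size of the network. The lower bound concerns specially chosen initial points, and we make no claim about the rate from a typical one.

## Appendix A: Proof of Lemma 4

We use Hoffman's theorem [17]: if a finite system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most a constant, depending only on the system, times the largest violation at that point.

Fix $p\in\Omega_0$. Let $v$ be the flow of $(x^*,p)$, with traffic $t_a$, and write $\delta=\|A(p)x^*-w^*\|$ and $\omega=\omega(p)$. All these quantities are bounded. Let $\mathcal I$ be the set of intermittent pairs. For $Z\subseteq\mathcal I$, put

$$\rho_Z=\delta+\sum_{a\in Z}t_a,\qquad\tau_Z=\min_{a\in\mathcal I\setminus Z}t_a,$$

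with $\tau_{\mathcal I}=1$. We claim that

$$\omega\le C\delta,\qquad\tau_Z\,\omega\le C\rho_Z^2\quad\text{for all }Z\subseteq\mathcal I.\tag{16}$$

Let $\mathcal V_Z$ be the set of flows in $\mathcal V^*$ that have zero traffic at every pair in $Z$. If $\mathcal V_Z$ is empty, then $\rho_Z$ is a continuous positive function on the compact set $\Omega_0$. It is bounded away from zero, and the second inequality is immediate.

Otherwise, Hoffman's theorem gives $v^*\in\mathcal V_Z$ with $\|v-v^*\|\le C\rho_Z$. Choose $p^*\in P^*$ with flow $v^*$, and denote its traffic by $t_a^*$. Then $|t_a-t_a^*|\le C\rho_Z$. The identities

$$\begin{aligned}t_a(p_a-p_a^*)&=v_a-v_a^*+(t_a^*-t_a)p_a^*,\\ t_a^*(p_a-p_a^*)&=v_a-v_a^*+(t_a^*-t_a)p_a\end{aligned}$$

give

$$(t_a+t_a^*)\,\|p_a-p_a^*\|\le C\rho_Z\quad\text{for all }a.\tag{17}$$

The set $\mathcal V_\emptyset=\mathcal V^*$ is nonempty, and $\|p_a-p_a^*\|\le\sqrt2$. So (17) with $Z=\emptyset$ proves $\omega\le C\delta$.

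For general $Z$, consider the term $t_a^*\|p_a-p_a^*\|^2$. It vanishes if $a\in Z$, if $a$ has only one tight next hop, or if $a$ is idle throughout $\mathcal V^*$. Two cases remain.

- If $a\in\mathcal I\setminus Z$, then $\tau_Z\le t_a$.
- If $a$ is busy throughout $\mathcal V^*$, then compactness gives $t_a^*\ge1/C$, and so $\tau_Z\le Ct_a^*$.

In both cases, (17) gives $\tau_Z\,t_a^*\|p_a-p_a^*\|^2\le C\rho_Z^2$. Summing over $a$ proves (16).

Order the intermittent pairs so that $t_{a_1}\le\dots\le t_{a_\nu}$. For $0\le j\le\nu$, put $Z_j=\{a_1,\dots,a_j\}$ and $\rho_j=\rho_{Z_j}$. Thus $\rho_0=\delta$. Set $\rho_{\nu+1}=1$.

For $j<\nu$ we have $\rho_{j+1}=\rho_j+\tau_{Z_j}$. Since $\omega\le C\delta\le C\rho_j$, (16) gives $\omega\rho_{j+1}\le C\rho_j^2$. For $j=\nu$, this inequality is (16) with $Z=\mathcal I$. If $\omega>0$, we therefore have

$$\frac{\rho_{j+1}}\omega\le C\Big(\frac{\rho_j}\omega\Big)^2,\qquad0\le j\le\nu.$$

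Iterating gives $1/\omega\le C(\delta/\omega)^{2^{\nu+1}}$, that is, $\omega^{2^{\nu+1}-1}\le C\delta^{2^{\nu+1}}$. Taking the $2^\nu$-th root proves the lemma. ■

## Appendix B: Proof of Theorem 2

Put $K=2^\nu$. We choose a small $\eta\in(0,1)$, then a large $R$, and then a small $\varepsilon>0$. Until Part D, the constants $C$ do not depend on these three numbers.

### A. Almost Conserved Quantities

Let $D_j=F^{k_0}_{(j-1,j)}-F^{k_0}_{(j-1,h)}$. By (2),

$$D_{\nu+1}=B_{\nu+1}\cdot\lambda,\qquad D_j=B_j\cdot\lambda+u_jD_{j+1}\quad(1\le j\le\nu).$$

One step of (3) adds $-mD_j/2$ to $u_{j-1}$ and $-mB_j\cdot\lambda/2$ to $y_j$. It then truncates these coordinates to $[0,1]$ and $[-\frac12,\frac12]$, respectively. Since $B_j\cdot\lambda^*=0$, it follows from (5) that

$$\text{each increment, before or after truncation, has size at most }Cm\sqrt H.\tag{18}$$

In a step without truncation,

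$$u_{j-1}^+-u_{j-1}=(y_j^+-y_j)+u_j(u_j^+-u_j).$$

Define $I_j=u_{j-1}-y_j-u_j^2/2$ for $1\le j\le\nu$. In such a step,

$$I_j^+=I_j-\tfrac12(u_j^+-u_j)^2.\tag{19}$$

By (15) and Lemma 1(iii),

$$\|\sigma\|^2\le Cg(p)\le CH.\tag{20}$$

Apply Lemma 6 with $p^*=p^\circ$. Here $\Gamma=0$ and $W(p,p^\circ)=u_0^2+\|y\|^2$. Also $|y_j|\le|\sigma_j|+u_0$. Hence, for $n'\le n$,

$$u_0[n]^2+\|y[n]\|^2+E[n']\le C\big(u_0[n']^2+H[n']\big).\tag{21}$$

### B. Choice of the Initial Point

For $\xi\in[0,\varepsilon^{3/2}]^\nu$, start from $\lambda=\lambda^*$ and $u_0=\varepsilon$, and define successively

$$u_j=\sqrt{2(u_{j-1}+t_j)},\qquad y_j=-t_j-\xi_j\qquad(1\le j\le\nu).$$

Since $t_j\le u_{j-1}$, we have $u_j^2\le4u_{j-1}$. So this is a valid routing for small $\varepsilon$. It satisfies $I_j[0]=\xi_j$, $\sigma_j=-\xi_j$ for $j\le\nu$, and $\sigma_{\nu+1}\le u_0u_1\le2\varepsilon^{3/2}$.

At rates $\mathbf 1$, every load is at most $\nu+1=c_l-1$. Expanding the costs about $w^*$ and using $B_j\cdot\lambda^*=0$ gives

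$$g(p[0])\le f^*-f(\mathbf 1,p[0])\le C\|\sigma\|^2.$$

By Lemma 1(iii), $\|\zeta[0]\|^2\le Cg(p[0])$. Therefore $H[0]\le C\varepsilon^3$, and (21) gives

$$u_0[n]+\|y[n]\|\le C\varepsilon\quad\text{for all }n,\qquad E[0]\le C\varepsilon^2.\tag{22}$$

Along the trajectory of (3) from this point, define

$$\Theta_j(\xi)=\tfrac12\sum_{n\ge0}(u_j[n+1]-u_j[n])^2,\qquad1\le j\le\nu.$$

Each term is continuous in $\xi$. By (18) and (11), the tail from $n$ is at most $C\Psi[n]$, which tends to zero uniformly in $\xi$ by the proof of Theorem 1. So $\Theta$ is continuous. By (18) and (22), $0\le\Theta_j\le C\varepsilon^2\le\varepsilon^{3/2}$ for small $\varepsilon$.

Brouwer's theorem now gives a fixed point $\xi=\Theta(\xi)$, and we use this initial point. If no truncation occurs before step $n$, then (19) shows that $I_j[n]$ equals the tail of the series $\Theta_j$ from $n$. In that case,

$$0\le I_j[n]\le CE[n].\tag{23}$$

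### C. The Trajectory Stays on a Chain of Squares

We prove the following statement by induction on $n$.

$(S_n)$ No truncation occurs before step $n$, $u_0[n]>0$, and $\sqrt{H[n]}\le\eta\,u_0[n]$.

Statement $(S_0)$ holds for small $\varepsilon$, because $H[0]\le C\varepsilon^3$. Assume $(S_0),\dots,(S_n)$. At any of these times, (20)–(23) give

$$|\sigma_j|+I_j\le C(\eta+\varepsilon)\,u_0\le u_0/2$$

if $\eta$ and $\varepsilon$ are small. By the definitions of $I_j$ and $\sigma_j$,

$$u_j^2/2=u_{j-1}+t_j-\sigma_j-I_j,\qquad0\le t_j\le u_{j-1}.$$

If $u_{j-1}\ge u_0$, this yields $u_{j-1}\le u_j^2\le5u_{j-1}$, and hence $u_j\ge u_{j-1}$. By induction on $j$, these inequalities hold for all $1\le j\le\nu$. Consequently,

$$u_0\le u_1\le\dots\le u_\nu,\qquad u_0\le u_\nu^K\le Cu_0,\qquad t_{\nu+1}\ge u_\nu^{2K-1}/C.\tag{24}$$

By (22) and (24), $u_\nu\le C\varepsilon^{1/K}$. For small $\varepsilon$, all $u_j$ thus lie in $[u_0,\frac12]$, and $|y_j|\le\frac14$. By (18), each increment at step $n$ is at most $C\eta\,u_0[n]\le u_0[n]/2$. So step $n$ involves no truncation, and

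$$u_j[n+1]\ge u_j[n]/2\quad\text{for all }j.\tag{25}$$

Since $H$ is nonincreasing, $(S_{n+1})$ will follow once we show that $\sqrt{H[n]}\le\eta\,u_0[n]/2$.

If $T_n\le R$, let $n'=0$. Otherwise, let $n'$ be the last index with $T_n-T_{n'}\ge R$. In both cases $T_n-T_{n'}\le R+1$. By (18), $(S_{n'})$ and $u_0\le u_\nu^2$,

$$|u_\nu[n]-u_\nu[n']|\le C(R+1)\,u_\nu[n']^2\le u_\nu[n']/2,$$

provided $\varepsilon$ is small in terms of $R$. Then (24) gives $u_0[n']\le Cu_0[n]$, with $C$ independent of $R$.

If $T_n\le R$, we conclude that

$$H[n]\le H[0]\le C\varepsilon\,u_0[0]^2\le C\varepsilon\,u_0[n]^2.$$

If $T_n>R$, then (11), (21) and $(S_{n'})$ give

$$R\,H[n]\le E[n']\le Cu_0[n']^2\le Cu_0[n]^2.$$

Choose $R\ge4C/\eta^2$, and then $\varepsilon$ small. In both cases $H[n]\le\eta^2u_0[n]^2/4$, which completes the induction. Thus (24) and (25) hold for all $n$.

### D. The Lower Bounds

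Now $\eta$, $R$ and $\varepsilon$ are fixed, independently of the stepsizes, and $C$ may depend on them. Since $H[n]\to0$, (20) gives $\sigma\to0$. By (24), $u\to0$, and then $y\to0$. Hence $p[n]\to p^\circ$.

Fix $n$ and put $\bar u=u_\nu[n]>0$. Suppose first that $\bar u<u_\nu[0]/2$. Let $n'<n$ be the last index with $u_\nu[n']\ge2\bar u$. By (25), $u_\nu[n']\le4\bar u$. Using (18) and the Cauchy–Schwarz inequality, and then (21), $(S_{n'})$ and (24), we get

$$\bar u\le u_\nu[n']-u_\nu[n]\le C\sqrt{T_nE[n']}\le C\sqrt{T_n}\;u_0[n']\le C\sqrt{T_n}\;\bar u^K.$$

Since $\theta=1/(K-1)$, this gives

$$u_\nu[n]\ge C^{-1}(1+T_n)^{-\theta/2}.$$

The same bound is trivial if $\bar u\ge u_\nu[0]/2$. This proves the claim for the routing fractions.

Because $(2K-1)\theta/2=1+\theta/2$, (24) now gives

$$t_{\nu+1}[n]\ge C^{-1}(1+T_n)^{-1-\theta/2}.$$

The link $(\nu,\nu+1)$ has optimal load zero and carries $x_0[n]\,t_{\nu+1}[n]$. The rate $x_0[n]$ is bounded away from zero, since the prices are bounded. This proves the claim for the loads. Finally, by (20),

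$$f^*-f(x[n],p[n])\ge g(p[n])\ge t_{\nu+1}[n]^2/C,$$

which proves the claim for the objective. ■
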